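# The Optimal Complexity of Partial Zeroth-Order Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian-free bilevel algorithms replace second-order derivatives by differences. The PZOBO algorithm of Sow, Ji and Liang needs less information than most such methods, because it never differentiates the inner objective with respect to the outer variable. Its guarantee is $O(p^2\epsilon^{-4})$ outer iterations for an $\epsilon$-stationary point, where $p$ is the outer dimension. We show that the optimal number of queries under this access is
$$\Theta\big((p\kappa^2+\kappa^3)\,\epsilon^{-2}\big),$$
where $\kappa$ is the inner condition number. This holds without logarithmic factors, for every $p$ above an absolute constant and every $\epsilon\le c/(\kappa\log^2\kappa)$. A deterministic algorithm attains the bound by reusing old finite-difference estimates and correcting them with an adjoint residual. The matching lower bound applies to all randomized algorithms, with exact oracle answers. For $p=o(\kappa^{3/2})$, the algorithm also improves on the $\widetilde O(\kappa^{7/2}\epsilon^{-2})$ complexity of methods that use the full inner gradient.

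## 1 Introduction

In meta-learning, hyperparameter tuning and leader–follower games, a decision is evaluated through the solution of a second optimization problem. These tasks lead to the bilevel problem
$$\min_{x\in\mathbb R^p}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^d}g(x,y).\tag{1}$$
We take $g$ strongly convex in $y$, with condition number $\kappa$, and allow $\Phi$ to be nonconvex. The goal is a point with $\|\nabla\Phi(x)\|\le\epsilon$.

Sow, Ji and Liang (2021) proposed PZOBO, which estimates the Jacobian of $y^*$ from inner optimization runs at nearby values of $x$. Their main theorem bounds the average of $\mathbb E\|\nabla\Phi(x_k)\|^2$ over $K$ iterations by $O(p/\sqrt K)$, plus a term that decays geometrically with the length of the inner runs. Later penalty methods reach $\widetilde O(\kappa^{7/2}\epsilon^{-2})$ gradient evaluations (Chen, Ma and Zhang, 2025; Chen, Ji and Zhang, 2026). However, they need $\nabla_xg$, whereas PZOBO needs only $\nabla_yg$. The difference matters when $x$ enters the inner problem through a simulator or another component that cannot be differentiated.

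We study the **partial oracle**, which answers a query $(x,y)$ with
$$f(x,y),\qquad \nabla f(x,y),\qquad g(x,y),\qquad \nabla_yg(x,y).\tag{2}$$
A penalty method can be run with this oracle by computing $\nabla_xg$ from $p$ finite differences at each outer step. This adds $O(p\kappa^3\epsilon^{-2})$ queries. We show that the true cost of the missing derivative is smaller by a factor $\kappa$.

| Result | Needs $\nabla_xg$ | Queries |
|---|---|---|
| PZOBO (Sow et al., 2021), for fixed $\kappa$ | no | $\widetilde O(p^2\epsilon^{-4})$ |
| Accelerated penalty method (Chen et al., 2026) | yes | $\widetilde O(\kappa^{7/2}\epsilon^{-2})$ |
| The same, with finite differences for $\nabla_xg$ | no | $\widetilde O((p\kappa^3+\kappa^{7/2})\epsilon^{-2})$ |
| **Theorem 1**, for small $\epsilon$ | no | $O((p\kappa^2+\kappa^3)\epsilon^{-2})$ |
| **Theorem 2**, for all randomized algorithms | no | $\Omega((p\kappa^2+\kappa^3)\epsilon^{-2})$ |

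- We propose a lazy partial zeroth-order optimizer, L-PZOBO. In its hypergradient estimator, the error of the response Jacobian is multiplied by a small residual. Every computation whose query cost grows with $p$ can therefore be reused for at least $\kappa$ steps.

Two obstacles stand in the way of a matching lower bound. (a) The usual way to obtain powers of $\kappa$ is to arrange $y^*(x)\approx\kappa x$ and place a hard function in $y$. The oracle then returns the whole gradient of that function, and the factor $p$ is lost. (b) The usual chain constructions need $p$ to grow polynomially in $1/\epsilon$, so they cannot identify the dependence on $p$.

- We prove the matching lower bound for every $p\ge201$. In our construction, progress requires learning $\Theta(\kappa^2\epsilon^{-2})$ hidden vectors. One inner coordinate selects which vector is active, and a query returns only one linear measurement of it.

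### 1.1 Related Work

**Hessian-free bilevel optimization.** Ghadimi and Wang (2018) analyzed (1) with second-order oracles. Kwon et al. (2023), Yang et al. (2023) and Chen et al. (2025) use differences of full gradients instead. Recovering the adjoint vector from a slightly perturbed inner problem is the idea of equilibrium propagation (Scellier and Bengio, 2017). We use that idea, together with the Jacobian estimator of Sow et al. (2021).

**Zeroth-order bilevel optimization.** Maheshwari et al. (2023), Fischer and Paccagnan (2026) and Chayti et al. (2026) treat the inner response as a black box. Aghasi et al. (2025) and Rando and Vaiter (2026) use noisy function values at both levels. To our knowledge, no earlier work determines the joint dependence on $p$, $\kappa$ and $\epsilon$ for the oracle (2).

**Reuse and correction of derivatives.** Doikov et al. (2023) reuse Hessians over many steps of a single-level method. Errors of product form are classical in adjoint error correction (Pierce and Giles, 2000). Ye et al. (2024) study hypergradient estimates whose error is quadratic in the inner error. Our estimator draws on these ideas.

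**Lower bounds.** Carmon et al. (2020) proved the single-level bound $\Omega(\epsilon^{-2})$ in high dimension. Hidden-path constructions in low dimension go back to Vavasis (1993) and Bubeck and Mikulincer (2020). The preprint arXiv:2612.39689 proves $\Omega(\epsilon^{-2})$ in every dimension at least 7. Xia and Yuan (2026) and Peng et al. (2026) give lower bounds for exact function values. We claim no new single-level bound. We build our own hard function because the bilevel reductions need its internal structure.

For bilevel problems, Chen et al. (2026) prove $\Omega(\kappa^{5/2}\epsilon^{-2})$ for deterministic first-order methods. We borrow their use of the inner problem to amplify $x$. Encoding a hard function in a scalar inner variable appears in Kwon et al. (2024).

## 2 Proposed Algorithm

### 2.1 Hypergradients

Write $w=(x,y)$ and $w^*(x)=(x,y^*(x))$. Let $H(w)\in\mathbb R^{d\times d}$ and $B(w)\in\mathbb R^{d\times p}$ be the Jacobians of $\nabla_yg$ with respect to $y$ and $x$. The response Jacobian is $\mathcal J_*(x)=-H^{-1}B$, evaluated at $w^*(x)$, and $\nabla\Phi=\nabla_xf+\mathcal J_*^\top\nabla_yf$.

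For $v\in\mathbb R^d$, define the residual $R_v(w)=\nabla_yf(w)-H(w)v$. Since $\mathcal J_*^\top H=-B^\top$, for **every** $v$ we have
$$\nabla\Phi(x)=\nabla_xf(w^*(x))-B(w^*(x))^\top v+\mathcal J_*(x)^\top R_v(w^*(x)).\tag{3}$$
PZOBO uses (3) with $v=0$. Implicit differentiation uses the adjoint vector $v=H^{-1}\nabla_yf$, for which the residual vanishes. We use an old adjoint vector. Its residual is small, so a rough estimate of $\mathcal J_*$ is enough.

### 2.2 Zeroth-Order Approximation

Let $\mathrm{AGD}(x,e,y)$ be the output of $N$ steps of Nesterov's accelerated method on $g(x,\cdot)-\langle e,\cdot\rangle$, started from $y$. It costs $N$ queries.

Differencing such outputs in $x$ estimates $\mathcal J_*$, and differencing them in $e$ estimates the adjoint vector. Differencing $\nabla_yg$ estimates $B$ and $Hv$.

### 2.3 Proposed Bilevel Optimizer

Algorithm 1 refreshes these estimates at different frequencies. Here $e_i$ is the $i$-th coordinate vector, and $\Pi$ is the projection onto the ball of radius $M/\mu_g$. The constants and parameters are specified in Section 3.

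> **Algorithm 1: Lazy Partial Zeroth-Order Bilevel Optimizer (L-PZOBO)**
>
> **Input:** $x_0,y_0$, step length $h$, increments $\sigma,\nu$, integers $N,Q$, and $q\in\{1,N\}$. Set $\hat{\mathcal J}=0$.
>
> **For** $k=0,1,2,\dots$:
>
> 1. If $q\mid k$, replace $y_k$ by $\mathrm{AGD}(x_k,0,y_k)$. Then set $\tilde y=\mathrm{AGD}(x_k,\sigma\nabla_yf(x_k,y_k),y_k)$ and $v=\Pi((\tilde y-y_k)/\sigma)$.
> 2. If $Q\mid k$, set $\hat Be_i=[\nabla_yg(x_k+\nu e_i,y_k)-\nabla_yg(x_k,y_k)]/\nu$ for $i=1,\dots,p$.
> 3. If $q=N$ and $NQ\mid k$, set $\hat{\mathcal J}e_i=[\mathrm{AGD}(x_k+\nu e_i,0,y_k)-y_k]/\nu$ for $i=1,\dots,p$.
> 4. Compute
> $$\hat R=\nabla_yf(x_k,y_k)-[\nabla_yg(x_k,y_k+\sigma v)-\nabla_yg(x_k,y_k)]/\sigma,$$
> $$\widehat\nabla\Phi(x_k)=\nabla_xf(x_k,y_k)-\hat B^\top v+\hat{\mathcal J}^\top\hat R.$$
> 5. If $\|\widehat\nabla\Phi(x_k)\|\le3\epsilon/4$, return $x_k$. Otherwise set
> $$x_{k+1}=x_k-h\,\widehat\nabla\Phi(x_k)/\|\widehat\nabla\Phi(x_k)\|,\qquad y_{k+1}=y_k+\hat{\mathcal J}(x_{k+1}-x_k).$$

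The algorithm uses only $\nabla f$ and $\nabla_yg$, as PZOBO does. It stores two $d\times p$ matrices. Our bounds count oracle queries, not arithmetic operations.

## 3 Main Theoretical Results

### 3.1 Technical Assumptions

**Assumption 1.** For every $x$, the function $g(x,\cdot)$ is $\mu_g$-strongly convex.

**Assumption 2.** The gradient $\nabla g$ is $L_g$-Lipschitz. The matrices $H(w)$ and $B(w)$ are $\rho$-Lipschitz in $w$ in the operator norm, with $\rho>0$.

**Assumption 3.** The function $f$ is $M$-Lipschitz, and $\nabla f$ is $L_f$-Lipschitz.

**Assumption 4.** The initial point satisfies $\Phi(x_0)-\inf\Phi\le\Delta$ and $\|y^*(x_0)\|\le D$.

Sow et al. (2021) state Assumption 2 with the Frobenius norm, which is a stronger requirement. Our upper bound needs only the operator norm, and our hard instances satisfy the Frobenius version. Both results therefore hold for both classes.

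We write
$$\kappa=L_g/\mu_g,\qquad \Lambda=\rho M/\mu_g,\qquad \Gamma=L_f+\Lambda.$$
In bounds that display only $p,\kappa,\epsilon$, the positive numbers $L_f,L_g,\rho,M,\Delta,D$ are fixed. In that case $\Lambda$ and $\Gamma$ are $\Theta(\kappa)$.

### 3.2 Convergence Analysis for L-PZOBO

For $0<\epsilon\le M$, choose
$$h=\frac{\epsilon}{60\kappa^2\Gamma},\quad \sigma=\frac{L_gh}{M},\quad \nu=\frac h{\sqrt p},\quad Q=\Big\lceil\frac{\kappa\Gamma}{\Lambda}\Big\rceil,\quad N=\Big\lceil2\sqrt\kappa\log\frac{340\,p\,\kappa^{5/2}M}{\epsilon}\Big\rceil.\tag{4}$$
Take $q=N$ if $\epsilon N^2\le M$, and $q=1$ otherwise. Start from a point with $\|y_0-y^*(x_0)\|\le2\kappa h$. One accelerated run finds such a point in $N_0=O(\sqrt\kappa\log(2+D/h))$ queries.

The first proposition bounds the errors of the stored quantities. Write $w_k^*=w^*(x_k)$.

**Proposition 1.** *Under Assumptions 1–3 and the choices above, the following hold whenever Step 4 is reached:*

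- *(a) $\|\hat{\mathcal J}-\mathcal J_*(x)\|\le\kappa/q$ for all $x$ with $\|x-x_k\|\le h$;*
- *(b) $\|y_k-y^*(x_k)\|\le2\kappa h$;*
- *(c) $\|\hat B-B(w_k^*)\|\le3\rho\kappa hQ$;*
- *(d) $\|R_v(w_k^*)\|\le2\Gamma\kappa hq$.*

The errors in (a) and (d) enter the hypergradient as a product, in which $q$ cancels.

**Proposition 2.** *Under the same conditions, $\|\widehat\nabla\Phi(x_k)-\nabla\Phi(x_k)\|\le\epsilon/4$ at every iteration.*

**Theorem 1 (Convergence of L-PZOBO).** *Under Assumptions 1–4 and the choices above, Algorithm 1 returns a point with $\|\nabla\Phi(x)\|\le\epsilon$ after*
$$O\left(\Big(p\kappa\Lambda+\frac Nq\,\kappa^2\Gamma\Big)\frac{\Delta}{\epsilon^2}+pq+N+N_0\right)$$
*queries. If $\epsilon N^2\le M$ or $p\ge\kappa N$, this is $O((p\kappa^2+\kappa^3)\epsilon^{-2})$.*

The two powers of $\kappa$ have different sources. The hypergradient changes at rate $O(\kappa^3)$ in $x$, which sets the number of steps. The matrix $B(w^*(x))$ changes at rate $O(\kappa)$, and it multiplies a vector of norm $O(\kappa)$. Hence the $p$ queries for $\hat B$ are needed only $O(\kappa^2\epsilon^{-2})$ times.

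### 3.3 Lower Bound for the Partial Oracle

We say that *$n$ queries do not suffice* if the following holds. For every randomized algorithm making at most $n$ queries to (2), there is an instance on which its output satisfies
$$\mathbb P\big(\|\nabla\Phi(\hat x)\|\ge2\epsilon\big)\ge1/2.$$
The instance must satisfy Assumptions 1–4, with the Frobenius norm in Assumption 2. On such an instance $\mathbb E\|\nabla\Phi(\hat x)\|^2>\epsilon^2$, so the criterion of Sow et al. (2021) also fails.

In this subsection, $p\ge201$, $\kappa\ge6$ and $0<\epsilon\le\epsilon_0$. The positive constants $c$ and $\epsilon_0$ depend only on $L_f,L_g,\rho,M,\Delta$.

**Proposition 3.** *$c\,p\kappa^2\epsilon^{-2}$ queries do not suffice, even when $d=p+1$.*

**Proposition 4.** *$c\,\kappa^3\epsilon^{-2}$ queries do not suffice, even when $d=p+O(\log\log(\kappa/\epsilon))$.*

Combining these propositions with Theorem 1 gives the optimal complexity.

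**Theorem 2 (Optimality of L-PZOBO).** *Every randomized algorithm needs $\Omega((p\kappa^2+\kappa^3)\epsilon^{-2})$ queries to the partial oracle. If also $\epsilon\le c/(\kappa\log^2\kappa)$ or $p\ge\kappa N$, then the deterministic and randomized complexities are both*
$$\Theta\big((p\kappa^2+\kappa^3)\,\epsilon^{-2}\big).$$

Thus the outer dimension does not affect the order of the complexity up to $p\approx\kappa$, and its cost is linear beyond that point. Outside the two stated regimes, the term $p\kappa^2\epsilon^{-2}$ still matches. There our upper bound has an extra factor $N$ on the term $\kappa^3\epsilon^{-2}$.

## 4 Conclusion

We determined the high-accuracy query complexity of bilevel optimization when the inner objective can be differentiated only in the inner variable. The optimal method differences $\nabla_yg$ in the outer coordinates about once every $\kappa$ steps. It uses the response Jacobian only to correct small errors. The corresponding complexity for stochastic oracles, and for algorithms with $O(p+d)$ memory, is not settled here.

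# Supplementary Material

## A Supporting Technical Lemmas

The estimates in the first lemma are standard; compare Ghadimi and Wang (2018).

**Lemma 1.** *Under Assumptions 1–3:*

- *(i) $\|\mathcal J_*\|\le\kappa$, and $w^*$ is $2\kappa$-Lipschitz.*
- *(ii) $\mathcal J_*$ is Lipschitz with constant $L_{\mathcal J}=4\kappa^2\Lambda/M$.*
- *(iii) If $\|v\|\le M/\mu_g$, then $R_v$ and $\nabla_xf-B^\top v$ are $\Gamma$-Lipschitz in $w$.*
- *(iv) $\nabla\Phi$ is $4\kappa^2\Gamma$-Lipschitz.*

*Proof.* Parts (i) and (iii) follow directly from the assumptions. With primes denoting values at $w^*(x')$,
$$H(\mathcal J_*-\mathcal J_*')=-(B-B')-(H-H')\mathcal J_*'.$$
The right side has norm at most $\rho(1+\kappa)\cdot2\kappa\|x-x'\|$, which gives (ii).

For (iv), let $v=H^{-1}\nabla_yf$ at $w^*(x')$, so that $R_v(w^*(x'))=0$. Subtracting (3) at $x'$ from (3) at $x$ gives the bound $(1+\kappa)\Gamma\cdot2\kappa\|x-x'\|$. ∎

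**Lemma 2** (Bubeck, 2015, Theorem 3.18). *Let $\varphi$ be $\mu_g$-strongly convex and $L_g$-smooth, with minimizer $\bar y$. After $N$ gradient evaluations, Nesterov's method started at $y^0$ satisfies*
$$\varphi(y^N)-\varphi(\bar y)\le\tfrac12(\mu_g+L_g)\,e^{-N/\sqrt\kappa}\|y^0-\bar y\|^2.$$
*Hence $\|y^N-\bar y\|\le\sqrt{2\kappa}\,e^{-N/(2\sqrt\kappa)}\|y^0-\bar y\|$.*

**Lemma 3.** *Let $u$ be uniform on the unit sphere of $\mathbb R^m$, $m\ge2$.*

- *(i) For fixed $\xi$ and $\gamma>0$, $\mathbb P(\|\xi-u\|<\gamma)\le\gamma^{m-1}$.*
- *(ii) Suppose $\xi$ is computed from randomness independent of $u$ and at most $\lfloor m/2\rfloor-1$ adaptively chosen linear measurements of $u$. Then $\mathbb P(\|\xi-u\|<1/2)\le(3/4)^{m/4}$.*

*Proof.* (i) The set in question lies on the boundary of a convex subset of a ball of radius $\gamma$. Its area is therefore at most that of a sphere of radius $\gamma$.

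(ii) Fix the independent randomness and put $n=\lfloor m/2\rfloor$. Orthonormalize the measurement vectors and then $\xi$, padding to exactly $n$ vectors. Each vector is determined by the coordinates of $u$ along the preceding ones. Given those coordinates, the remaining component of $u$ is uniform on a sphere in the orthogonal complement. By induction, the $n$ coordinates have the law of the first $n$ standard coordinates of $u$.

If $\|\xi-u\|<1/2$, their squares sum to at least $3/4$. For independent chi-squared variables $Z,Z'$ with $n$ and $m-n$ degrees of freedom, this has probability
$$\mathbb P(Z\ge3Z')\le\mathbb Ee^{Z/6}\,\mathbb Ee^{-Z'/2}=(3/2)^{n/2}\,2^{-(m-n)/2}\le(3/4)^{m/4}.\qquad∎$$

## B Proofs for the Upper Bound

### B.1 Proof of Proposition 1

Put
$$\delta=\kappa h\cdot\frac{\epsilon}{120\,p\,\kappa^2M}\le\kappa h.$$
By Lemma 2 and (4), an AGD run that starts within $2\kappa h$ of its minimizer ends within $\delta$ of it.

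**Parts (a) and (b).** We use induction, with the hypothesis that (b) holds on entry to each iteration. Whenever Step 1 is executed, it then gives $\|y_k-y^*(x_k)\|\le\delta$.

If $q=1$, then $\hat{\mathcal J}=0$ and (a) follows from Lemma 1(i). Let $q=N$, and let $k_0$ be the latest iteration that executed Step 3. Step 1 was also executed at $k_0$, so each run in Step 3 started within $\delta+\kappa\nu\le2\kappa h$ of its minimizer. Each column of $\hat{\mathcal J}-\mathcal J_*(x_{k_0})$ thus has norm at most $L_{\mathcal J}\nu/2+2\delta/\nu$.

Every $x$ in (a) is within $NQh$ of $x_{k_0}$. Therefore
$$\|\hat{\mathcal J}-\mathcal J_*(x)\|\le L_{\mathcal J}h\Big(NQ+\frac12\Big)+\frac{2p\delta}{h}\le\frac{\epsilon N\kappa}{5M}+\frac{\epsilon}{60\kappa M}\le\frac\kappa N.$$
Here we used $L_{\mathcal J}h=\epsilon\Lambda/(15M\Gamma)$, $Q\le2\kappa\Gamma/\Lambda$ and $\epsilon N^2\le M$.

Integrating (a) along $[x_k,x_{k+1}]$ shows that Step 5 increases $\|y_k-y^*(x_k)\|$ by at most $\kappa h/q$. Up to the next execution of Step 1, this error is at most $\delta+\kappa h\le2\kappa h$. This closes the induction.

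**Part (c).** Let $k_0$ be the latest iteration that executed Step 2. Taylor's theorem gives $\|\hat B-B(x_{k_0},y_{k_0})\|\le\sqrt p\,\rho\nu/2=\rho h/2$. By (b) and Lemma 1(i), $\|(x_{k_0},y_{k_0})-w_k^*\|\le2\kappa hQ$. Assumption 2 now gives (c).

**Part (d).** Consider an iteration that executes Step 1, and put $e=\nabla_yf(x_k,y_k)$. Let $y_\sigma$ solve $\nabla_yg(x_k,y_\sigma)=\sigma e$. Strong convexity gives
$$\|y_\sigma-y^*(x_k)\|\le\sigma M/\mu_g=\kappa h.$$
The second AGD run therefore starts within $2\kappa h$ of $y_\sigma$.

The vector $v_\sigma=(y_\sigma-y^*(x_k))/\sigma$ has norm at most $M/\mu_g$, so $\|v-v_\sigma\|\le2\delta/\sigma$. Taylor's theorem gives $\|e-H(w_k^*)v_\sigma\|\le\rho(\kappa h)^2/(2\sigma)=\Lambda\kappa h/2$. Hence
$$\|R_v(w_k^*)\|\le L_f\delta+\frac{\Lambda\kappa h}2+\frac{2L_g\delta}\sigma\le2\Gamma\kappa h,$$
because $2L_g\delta/\sigma=\Gamma\kappa h/p$. By Lemma 1(i) and (iii), each of the next $q-1$ steps adds at most $2\Gamma\kappa h$. ∎

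### B.2 Proof of Proposition 2

Taylor's theorem, Proposition 1(b) and Lemma 1(iii) give
$$\|\hat R-R_v(w_k^*)\|\le\tfrac12\rho\sigma\|v\|^2+2\Gamma\kappa h\le\tfrac52\Gamma\kappa h.$$
Also, $\|\hat{\mathcal J}\|\le2\kappa$. By (3),
$$\begin{aligned}\widehat\nabla\Phi(x_k)-\nabla\Phi(x_k)={}&[\nabla_xf(x_k,y_k)-\nabla_xf(w_k^*)]-(\hat B-B(w_k^*))^\top v\\&+\hat{\mathcal J}^\top(\hat R-R_v(w_k^*))+(\hat{\mathcal J}-\mathcal J_*(x_k))^\top R_v(w_k^*).\end{aligned}$$
By Proposition 1 and $Q\le2\kappa\Gamma/\Lambda$, the four terms have norms at most $2$, $6$, $5$ and $2$ times $\kappa^2\Gamma h$. The total is $15\kappa^2\Gamma h=\epsilon/4$. ∎

### B.3 Proof of Theorem 1

By Proposition 2, any returned point is $\epsilon$-stationary. At an iteration that does not return, Proposition 2 and Lemma 1(iv) give
$$\Phi(x_{k+1})\le\Phi(x_k)-\frac{h\epsilon}2+2\kappa^2\Gamma h^2\le\Phi(x_k)-\frac{h\epsilon}3.$$
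So the number $K$ of such iterations is at most $180\kappa^2\Gamma\Delta\epsilon^{-2}$.

In total, Steps 1–4 cost $O(N(K/q+1))$, $O(p(K/Q+1))$, $O(pK/Q+pq)$ and $O(K+1)$ queries, respectively. Since $K/Q\le180\kappa\Lambda\Delta\epsilon^{-2}$, the first bound follows.

If $\epsilon N^2\le M$, then $q=N\le\sqrt{M/\epsilon}$. If instead $q=1$ and $p\ge\kappa N$, then $N\kappa^3\le p\kappa^2$. Either case gives the second bound. ∎

## C Construction of the Hard Functions

Notation introduced in Appendices C and D is local to them. In this appendix, $C$, $c$ and $c_0$ denote positive absolute constants, which we do not optimize. Derivatives are measured in the operator norm.

### C.1 Definition

We build a random function of a *clock* $s\in\mathbb R$ and a vector $a\in\mathbb R^m$, with $m\ge100$. It decreases in $s$ only inside a family of nested wells, whose positions are random.

**Cutoffs.** Let $\eta$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\eta'(t)=140t^3(1-t)^3$ on $[0,1]$. Then $\eta\in C^3$. Since $\eta'$ is symmetric and unimodal on $[0,1]$,
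$$2\min\{\eta,1-\eta\}\le\eta'\le2.2.\tag{5}$$
Define
$$\theta_{o,r}(a)=\eta\Big(2-\frac{\|a-o\|}r\Big),\qquad \phi_r(a)=\int_0^{\|a\|}\eta\Big(\frac{2t}r-1\Big)dt,\qquad \chi(t)=\int_0^t\eta(2-|t'|)\,dt'.$$

- The cutoff $\theta_{o,r}$ is $1$ within distance $r$ of $o$, and $0$ beyond distance $2r$.
- The function $\phi_r$ vanishes for $\|a\|\le r/2$ and has radial slope $1$ for $\|a\|\ge r$.
- The function $\chi$ is bounded, satisfies $0\le\chi'\le1$, and is the identity on $[-1,1]$.

**Scales.** Fix $U\ge2^{100}$. Choose $K\ge2$ and $r_0\in[2^{60},2^{66})$ so that the sequences
$$r_{k+1}=r_k^{11/10},\qquad U_k=r_k^{6/5}$$
satisfy $U_K=U$. Note that $r_{k+1}/r_k\ge64$. For $k\ge1$, let $T_k$ be the largest power of two not exceeding $U_k/U_1$. Then $T_1=1$ and $cU_k\le T_k\le U_k$. Put $T=T_K$ and $E_k=\min\{U_{k+2},U\}$.

**Wells.** At each time $s$ there is a stack of wells. Well $i$ has a center $o_i$, a radius $\varrho_i$, a depth $\lambda_i$ and a cutoff $\theta_i=\theta_{o_i,\varrho_i}$. For $s\le0$ the stack contains only the *root*, which has index $0$, center $0$, radius $r_{K+1}$ and depth $2s$.

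The stack evolves by two kinds of moves. In each move, the depths of the two highest wells have total derivative $2$, and the other wells do not change. We write "top" for the highest well and "par" for the well beneath it. Let $s_0$ be the starting time of the move.

- **Push($k$)** applies when the highest well has radius $r_k$. It runs for $\tau=(s-s_0)/r_k\in[0,3]$. If this is the $t$-th push, draw an independent uniform unit vector $u_t$ and add well $t$ to the stack, with
$$o_t=o_{\rm par}+\tfrac14r_ku_t,\qquad\varrho_t=r_{k-1},\qquad\lambda_t(s_0)=0,\qquad\lambda_t'=2\eta(\tau-1).$$
Let $I_t$ be the open time interval of this push. Define $\psi_t(s)=\eta(\tau)-\eta(\tau-2)$ and the *guide*
$$G_t(s,a)=\tfrac1{40}\,\psi_t(s)\,\theta_{\rm par}(a)\,\big(3r_k-\phi_{r_{k-1}}(a-o_t)\big).$$
Both vanish for $s\notin I_t$. Moreover, $0\le G_t\le r_k$ and $|\partial_sG_t|\le1/6$.

- **Merge($k$)** applies when the top well $t$ has radius $r_{k-1}$ and the well beneath it has radius $r_k$. It runs for $\tau=(s-s_0)/r_{k+1}\in[0,2]$. In the first half, $\lambda_{\rm par}=\lambda_{\rm par}(s_0)(1-\eta(\tau))$, and that well is removed at $\tau=1$. In the second half, only well $t$ changes. Its center and radius move, linearly in $\eta(\tau-1)$, to $o+\frac14r_{k+1}u_t$ and $r_k$. Here $o$ is the center of the well now beneath it.

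**Schedule.** Block($1$) consists of Push($1$) and Merge($1$). For $k\ge2$, Block($k$) consists of Push($k$), then $T_k/T_{k-1}$ copies of Block($k-1$), then Merge($k$). Thus a Block($k$) replaces a well of radius $r_k$ by a newer well of the same radius.

Starting at time $0$, perform Push($K+1$) and then Block($K$). Let $S$ be the finishing time, and call the top well at that time the *last well*. For $s\ge S$ only its depth changes, with derivative $2-2\eta((s-S)/r_K)$.

Define
$$F(s,a)=s-\lambda_0(s)+\phi_{r_{K+1}}(a)-\sum_{i\ge1}\lambda_i(s)\theta_i(s,a)-\sum_{t\ge1}G_t(s,a),\tag{6}$$
where a well contributes zero when it is not on the stack. Each term in the two sums is nonnegative. Each is also $C^3$, since the first three derivatives of $\eta$ vanish at $0$ and $1$. Only the centers are random.

We say that $(s,a)$ *hits* well $i\ge1$ if that well is on the stack at time $s$ and $\theta_i(s,a)>0$.

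### C.2 Analytic Properties

We first record four facts.

**(F1) Nesting.** The support of each non-root cutoff lies within distance $\varrho/2$ of the center of the well beneath it, where $\varrho$ is the radius of that lower well. Indeed, its center is within $\varrho/4+\varrho/256$ of the lower center, and its radius is at most $\varrho/64$.

**(F2) Duration.** The duration $S_k$ of a Block($k$) satisfies
$$1\le\frac{S_k}{T_k}=\sum_{j=1}^k\frac{3r_j+2r_{j+1}}{T_j}\le C\sum_{j\ge1}r_j^{-1/10}\le C.$$
In particular, $S\le CU$.

**(F3) Upper bounds on depth.** A non-root well with radius in $[r_k,r_{k+1})$ has depth at most $CE_k$. To see this, note that the total depth never exceeds $2S+r_K$. If $k+2\le K$, the current time lies between the push and the merge of a Block($k+2$). The wells created in that block then have total depth at most $2S_{k+2}$.

**(F4) Lower bounds on depth.** In the last third of Push($k$), $\lambda_{\rm top}\ge r_k$. The total depth of the wells created in a Block($k$) then grows at rate $2$ during its sub-blocks. The top well holds all of this depth when Merge($k$) begins. So $\lambda_{\rm top}\ge\max\{r_k,T_k\}$ throughout Merge($k$). In particular, every move ends with $\lambda_{\rm top}\ge\varrho_{\rm top}$.

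**Lemma 4.** *We have $F(0)=0$ and $F\ge-CU$. There is a decomposition $F=F_\infty-\sum_{k=0}^KF_k$ into $C^3$ functions, with $F_\infty$ nonrandom, such that*
$$\|\nabla F_\infty\|\le2,\qquad\|\nabla^2F_\infty\|\le CU^{-1/3},\qquad\|\nabla^jF_k\|\le CE_kr_k^{-j}\quad(0\le j\le3).$$
*Each $F_k$ is a sum of terms $\lambda_i\theta_i$ and $G_t$, with nonrandom weights depending only on $s$. Moreover,*
$$\sum_k2^kE_k/r_k\le CU^{1/3},\qquad\sum_k2^kE_k/r_k^2\le C.\tag{7}$$

*Proof.* For $s\le0$ we have $F=-s+\phi_{r_{K+1}}(a)\ge0$. For $s\ge0$, the total depth and the one active guide are at most $CU$. This proves the first claim.

Let $F_\infty$ consist of the first three terms of (6). Its gradient has norm at most $2$, and its Hessian has norm at most $C/r_{K+1}\le CU^{-1/3}$.

Assign to $F_k$ the term of a well resting at radius $r_k$, and the guide of each Push($k+1$). In the second half of Merge($k$), divide the moving well's term between $F_{k-1}$ and $F_k$, with weights $1-\eta(2\tau-3)$ and $\eta(2\tau-3)$. The second weight is nonzero only when the radius is at least $r_k/2$.

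The $j$-th time derivatives of a moving center and radius are at most $Cr_{k+1}^{1-j}$. Hence every cutoff satisfies $\|\nabla^j\theta_i\|\le C\varrho_i^{-j}$, uniformly in $m$. By (F3) and the definition of the moves, a depth appearing in $F_k$ has $j$-th derivative at most $CE_kr_k^{-j}$. A guide in $F_k$ has $j$-th derivative at most $Cr_{k+1}r_k^{-j}$, and $r_{k+1}\le E_k$. At most two terms of $F_k$ are active at any time, so the product rule gives the derivative bounds.

Finally, $U_{k+2}=r_k^{1.452}$. Thus $E_k\le r_k^{1.452}$ and $E_k\le U^{1/3}r_k^{0.968}$. Since $r_k$ grows doubly exponentially, (7) follows. ∎

**Lemma 5.** *If $(s,a)$ does not hit the last well, then $\|\nabla F(s,a)\|\ge c_0$.*

*Proof.* For $s\le0$ we have $\partial_sF=-1$. For $s\ge S$, the hypothesis gives $\partial_sF=1$. So let $0<s<S$.

Let $e$ be the unit vector along $a-o_{\rm top}$, chosen arbitrarily if $a=o_{\rm top}$. By (F1), $\|o_{\rm top}-o_i\|\le\varrho_i/2$ for every well on the stack. The cosine between $e$ and $a-o_i$ is therefore nonnegative when $\|a-o_i\|\ge\varrho_i/2$. It is at least $1/3$ when $\|a-o_i\|\ge\varrho_i$.

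It follows that $\phi_{r_{K+1}}$, each $-\lambda_i\theta_i$ and the active $-G_t$ all have nonnegative derivative along $e$. Using (5), for each non-root well on the stack we get
$$\|\nabla_aF\|\ge\frac{\lambda_i}3\|\nabla_a\theta_i\|\ge\frac{2\lambda_i}{3\varrho_i}\min\{\theta_i,1-\theta_i\}.\tag{8}$$

If $\|a\|\ge r_{K+1}$, the term $\phi_{r_{K+1}}$ gives $\|\nabla_aF\|\ge1/3$. Otherwise $\theta_0(a)=1$, and we may write the root term as $-\lambda_0\theta_0$. There are three cases.

*Case 1: the first or last third of a push, or the second half of a merge.* Exactly one depth $\lambda_i$ changes, and $\lambda_i'=2$. Thus $\partial_sF=1-2\theta_i+\mathrm{err}$.

In a push, $|\mathrm{err}|=|\partial_sG_t|\le1/6$. In a merge, $\|o_i'\|+2|\varrho_i'|\le2$, so $|\partial_s\theta_i|\le2\|\nabla_a\theta_i\|$. Then (8) gives $|\mathrm{err}|\le6\|\nabla_aF\|$. We may therefore assume $|\mathrm{err}|\le1/4$, since otherwise $\|\nabla_aF\|\ge1/24$.

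If $\theta_i\notin[1/4,3/4]$, then $|\partial_sF|\ge1/4$. Otherwise $i$ is not the root, and (F4) and (8) give $\|\nabla_aF\|\ge1/6$.

*Case 2: the middle third of a push.* Here $\psi_t=1$ and
$$\partial_sF=1-\lambda_{\rm par}'\theta_{\rm par}-\lambda_{\rm top}'\theta_{\rm top},$$
where the two derivatives are nonnegative and sum to $2$.

If $\theta_{\rm par}\le1/4$, then $\theta_{\rm top}=0$ by (F1), so $\partial_sF\ge1/2$. If $\|a-o_{\rm top}\|\le\varrho_{\rm top}$, then $\partial_sF=-1$. In the remaining situation, $-G_t$ has derivative at least $\theta_{\rm par}/40\ge1/160$ along $e$.

*Case 3: the first half of Merge($k$).* Here $\lambda_{\rm top}'\ge2$ and
$$\partial_sF=1-2\theta_{\rm top}+(\lambda_{\rm top}'-2)(\theta_{\rm par}-\theta_{\rm top}).$$
If $\theta_{\rm top}\le1/4$, this is at least $1/2$. Otherwise $\theta_{\rm par}=1$ and $\partial_sF=-1+\lambda_{\rm top}'(1-\theta_{\rm top})$. So either $\partial_sF\le-1/2$, or
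$$\min\{\theta_{\rm top},1-\theta_{\rm top}\}\ge1/(2\lambda_{\rm top}').$$
In the latter event, (8) gives $\|\nabla_aF\|\ge\lambda_{\rm top}/(3r_{k-1}\lambda_{\rm top}')$.

By (F3), the transferred depth is at most $CU_{k+1}$. Hence $\lambda_{\rm top}'\le CU_{k+1}/r_{k+1}=Cr_k^{0.22}$. By (F4), $\lambda_{\rm top}/r_{k-1}\ge cU_k/r_{k-1}\ge cr_k^{0.29}$. The gradient is again bounded below by an absolute constant. ∎

### C.3 Hiding the Guides

We now make the finest guides depend on further hidden vectors. Let $\mathcal T$ be the set of indices of the moves Push($1$), so $|\mathcal T|=T$. For $t\in\mathcal T$, draw independent uniform unit vectors $u_t'\in\mathbb R^m$.

Introduce a variable $b\in\mathbb R^m$. Let $\Upsilon(b)=\|b\|^2/2$ for $\|b\|\le2$, and $\Upsilon(b)=2\|b\|-2$ otherwise. For $\kappa\ge6$, define
$$V(s,a,b)=F(s,a)+\sum_{t\in\mathcal T}\big(1-\theta_{u_t',1/4}(b)\big)G_t(s,a)+\Upsilon(b),$$
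$$W(s,b)=\sum_{t\in\mathcal T}\psi_t(s)\,\kappa\,\chi\big(\langle u_t',b\rangle/\kappa\big),\qquad\widetilde F=V-W.$$
Thus, in $V$, each guide with $t\in\mathcal T$ is multiplied by the *gate* $\theta_{u_t',1/4}(b)$.

**Lemma 6.** *The gradient of $V$ is $C$-Lipschitz and has norm at most $CU^{1/3}$. Also, $\widetilde F(0)=0$ and $\widetilde F\ge-CU$. After decreasing $c_0$ if necessary, $\|\nabla\widetilde F(s,a,b)\|\ge c_0$ whenever $(s,a)$ does not hit the last well.*

*Proof.* The guides with $t\in\mathcal T$ have disjoint time intervals, and their values and derivatives are bounded by absolute constants. The bounds on $\nabla V$ then follow from Lemma 4. The lower bound on $\widetilde F$ follows from $\Upsilon(b)-\|b\|\ge-1/2$.

If $\|b\|\ge2$, all gates vanish near $b$, so $\|\nabla_b\widetilde F\|\ge2-1=1$. Let $\|b\|<2$. If $s$ lies in no $I_t$ with $t\in\mathcal T$, then $\nabla_{(s,a)}\widetilde F=\nabla F$ and Lemma 5 applies. Otherwise $W=\psi_t(s)\langle u_t',b\rangle$ for one such $t$.

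In the first or last third of $I_t$, the guide is multiplied by a number in $[0,1]$ that does not depend on $(s,a)$. This preserves (8) and the bound for $\|a\|\ge r_{K+1}$. The term $W$ changes $\partial_s$ by at most $4.4/r_1$. Case 1 of Lemma 5 therefore applies, with $|\mathrm{err}|\le1/6+4.4/r_1\le1/4$.

In the middle third, $\psi_t=1$. If $\|b-u_t'\|\le1/4$, then again $\nabla_{(s,a)}\widetilde F=\nabla F$. Otherwise, differentiate in $b$ along the unit vector in the direction $b-u_t'$. The gated guide contributes a nonnegative amount, and $\Upsilon-W$ contributes $\|b-u_t'\|>1/4$. ∎

### C.4 Queries Needed to Hit the Last Well

Consider two query models.

- **Plain model, with $n=1$.** A query specifies $(s,a)$. It receives the values and gradients there of all terms $\lambda_i\theta_i$ and $G_t$.
- **Gated model, with $n=\lfloor m/2\rfloor$.** A query specifies $(s,a,b)$ and a vector $b'$. It receives the values and gradients of the same terms, with the guides in $\mathcal T$ multiplied by their gates. If $s\in I_t$ for some $t\in\mathcal T$, it also receives $\langle u_t',b'\rangle$.

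**Lemma 7.** *In either model, a randomized algorithm making fewer than $nT/2$ queries hits the last well with probability at most $1/2$.*

*Proof.* Fix the algorithm's random seed. The *window* of a block is its half-open time interval, except that the window of Block($K$) is $\mathbb R$. Call the window of a Block($j$) *crowded* if it contains the clocks of at least $nT_j$ queries.

Fix $t\in\mathcal T$. Let $\mathcal W_1\subset\dots\subset\mathcal W_K$ be the windows containing $I_t$, and put $\mathcal W_0=\emptyset$. Consider a modified run in which all wells and guides of index at least $t$ are replaced by zero in the answers. The linear measurements are kept. Call $t$ *lucky* if one of the following happens in this modified run:

- (i) for some $j$, one of the first $nT_j$ queries with clock in $\mathcal W_j\setminus\mathcal W_{j-1}$ hits a well of index at least $t$;
- (ii) in the gated model, one of the first $n$ queries with clock in $I_t$ has $\|b-u_t'\|<1/2$.

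*Step 1: each $t$ is lucky with probability at most $1/4$.*

The center of well $i$ has the form $o'+\alpha u_i$, where $o'$ depends only on $s$ and $u_1,\dots,u_{i-1}$. At rest, $(\varrho_i,\alpha)=(r_k,r_{k+1}/4)$ for some $k$. During motion, this pair is a convex combination of two consecutive such pairs. So if $\varrho_i\ge r_k$, a hit implies
$$\big\|(a-o')/\alpha-u_i\big\|<2\varrho_i/\alpha\le8r_k^{-1/10}\le r_k^{-1/20}.\tag{9}$$

Take a query with clock in $\mathcal W_j\setminus\mathcal W_{j-1}$. By (F1), if it hits a well of index at least $t$, it hits the lowest such well on the stack. We claim that this well has radius at least $\bar r_j:=r_{\max\{j-2,0\}}$.

The claim is clear for $j=1$. For $j\ge2$, no such well exists before $\mathcal W_{j-1}$. At the end of $\mathcal W_{j-1}$, the top well has index at least $t$ and radius $r_{j-1}$. A later merge that removes a well of radius $r_k\ge r_{j-1}$ replaces it by a newer well, whose radius grows from $r_{k-1}$ to $r_k$. This proves the claim.

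The queries of the modified run are independent of $(u_i)_{i\ge t}$, and the clock determines the index of the lowest well in question. By (9) and Lemma 3(i), event (i) has probability at most
$$\sum_jnT_j\,\bar r_j^{-(m-1)/20}\le\sum_j\frac{m\,8^{-(m-61)}}{\bar r_j}\le\frac18.$$
Here we used $T_j\le\bar r_j^{\,2}$, $\bar r_j\ge2^{60}$ and $m\ge100$.

In the modified run, $u_t'$ affects only the measurements made with clock in $I_t$. By Lemma 3(ii), event (ii) has probability at most $\frac m2(3/4)^{m/4}\le1/8$.

*Step 2: if the true run hits the last well, every $t$ that is not lucky lies in a crowded window.*

Consider the first query of the true run that does one of the following:

- it hits a well of index at least $t$;
- it has clock in $I_t$ and, in the gated model, satisfies $\|b-u_t'\|<1/2$.

All deleted terms vanish at the earlier queries. This includes the guides of index $i>t$, because guide $i$ contains the factor $\theta_{i-1}$. These terms are nonnegative and differentiable, so their gradients vanish there too. The two runs therefore make the same queries up to and including this one.

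Since $t$ is not lucky, the first alternative forces some $\mathcal W_j$ to be crowded. The second forces at least $n$ clocks into $I_t$, so $\mathcal W_1$ is crowded.

*Step 3: counting.*

The maximal crowded windows are disjoint, and a Block($j$) contains exactly $T_j$ pushes from $\mathcal T$. So a run that hits the last well makes at least $n$ queries for each $t$ that is not lucky. With fewer than $nT/2$ queries, more than $T/2$ indices must be lucky. By Step 1 and Markov's inequality, this has probability at most $1/2$. ∎

## D Proofs for the Lower Bound

The inner variable is now a pair $(y,z)$ with $y\in\mathbb R^p$. The next lemma makes the inner minimizer evaluate prescribed functions.

**Lemma 8.** *Let $\kappa\ge6$. Let $\beta_k(x,y)$ be finitely many $C^3$ functions that depend on $y$ only through its first $101$ coordinates. Suppose that positive numbers $\gamma_k,\ell_k$ satisfy*
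$$\|\nabla^j\beta_k\|\le\gamma_k\ell_k^{1-j}\quad(0\le j\le3),\qquad\sum_k\gamma_k\le c_*,\qquad\mu_g\sum_k\frac{\gamma_k}{\ell_k}\le c_*\rho,$$
*where $c_*\le1$ is a sufficiently small absolute constant. Then*
$$g(x,y,z)=\mu_g\|y\|^2-\frac{L_g}2\langle x,y\rangle+\mu_g\sum_k\Big(z_k^2-2\ell_k\chi(z_k/\ell_k)\beta_k(x,y)+\beta_k(x,y)^2\Big)$$
*satisfies Assumptions 1 and 2, including the Frobenius version. Its inner minimizer is $y=\kappa x/4$, $z_k=\beta_k(x,\kappa x/4)$.*

*Proof.* Put $\Psi_k=\beta_k^2-2\ell_k\chi(z_k/\ell_k)\beta_k$. Since $\gamma_k\le1$, the product rule gives $\|\nabla^2\Psi_k\|\le C\gamma_k$ and $\|\nabla^3\Psi_k\|\le C\gamma_k/\ell_k$. For small $c_*$, the Hessian of $\mu_g\sum_k\Psi_k$ has norm at most $\mu_g$.

The remaining quadratic is $2\mu_g$-strongly convex in $(y,z)$, and its Hessian has norm at most $2\mu_g+L_g/2$. So $g$ is $\mu_g$-strongly convex in $(y,z)$ and $L_g$-smooth.

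The Hessian of $\Psi_k$ has at most $102$ nonzero rows indexed by inner coordinates. Its contribution to $H$ and $B$ is therefore Lipschitz in the Frobenius norm, with constant $\sqrt{102}\,C\mu_g\gamma_k/\ell_k$. These constants sum to at most $\rho$ when $c_*$ is small.

At the stated point, $|z_k|=|\beta_k|\le\ell_k$. Hence $\nabla_y\Psi_k=0$ and $\partial_{z_k}(z_k^2+\Psi_k)=0$. Also $2\mu_gy=L_gx/2$, so the whole inner gradient vanishes. ∎

From here on, constants may depend on $L_f,L_g,\rho,M,\Delta$. Both hard instances use the same scaling. For $\omega\in\{1,\kappa\}$ and a small constant $c_1$, define $A$ and $\ell$ by
$$\frac A\ell=\frac{8\epsilon}{c_0\kappa},\qquad\frac A{\ell^2}=c_1\omega,$$
and write $X=\kappa x/(4\ell)$ and $Y=y/\ell$.

Take $U=\Delta/(C_1A)$, where $C_1$ is an absolute constant such that $F,\widetilde F\ge-C_1U$. We fix $c_1$ first and then take $\epsilon_0$ small. This gives
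$$U=\Theta(\omega\kappa^2\epsilon^{-2}),\qquad U\ge2^{100},\qquad\frac A\ell\,U^{1/3}\le C\epsilon^{1/3}.\tag{10}$$

Suppose that $\Phi(x)$ equals $AF(X)$ or $A\widetilde F(X)$, where unused coordinates are ignored. Then $\Phi(0)-\inf\Phi\le\Delta$. By Lemmas 5 and 6,
$$\|\nabla\Phi(x)\|\ge\frac{A\kappa}{4\ell}\,c_0=2\epsilon\quad\text{unless $X$ hits the last well.}\tag{11}$$
In both instances $x_0=0$ and the inner minimizer at $x_0$ is zero, so Assumption 4 holds.

### D.1 Proof of Proposition 3

Take $\omega=1$ and $m=\lfloor(p-1)/2\rfloor\ge100$. Write the first $2m+1$ coordinates of $Y$ as $(s,a,b)$, and those of $X$ as $(s',a',b')$. Use one extra inner variable $z_0$, and set
$$\beta_0(x,y)=\frac{2A}M\,W(s,b'),\qquad f(x,y,z)=AV(Y)-\frac M2z_0.$$
Thus $\beta_0$ reads the clock from the inner variable and the measured vector from the outer variable.

The argument of $\chi$ in $W(s,b')$ is a linear function of $x$ with gradient norm $1/(4\ell)$. Therefore $\|\nabla^j\beta_0\|\le CA\kappa\ell^{-j}$ for $0\le j\le3$. With $\ell_0=\ell$ and $\gamma_0=CA\kappa/\ell$, we get
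$$\gamma_0\le C\epsilon,\qquad\mu_g\gamma_0/\ell_0\le Cc_1.$$
So Lemma 8 applies for small $c_1$ and $\epsilon_0$, and it defines $g$.

By Lemma 6 and (10), $\nabla f$ is $Cc_1$-Lipschitz and $\|\nabla f\|\le M/2+C\epsilon^{1/3}$. Thus Assumption 3 holds. At the inner minimizer $Y=X$, so $\Phi(x)=A\widetilde F(X)$.

One query to the gated model, at $(s,a,b)$ with the vector $b'$, determines the whole answer (2). It determines $V(Y)$ and $\nabla V(Y)$, and hence $f$ and $\nabla f$. The value and the inner gradient of $g$ involve the hidden vectors only through $W(s,b')$ and $\partial_sW(s,b')$. Both are determined by $s$ and the single measurement $\langle u_t',b'\rangle$.

Treat the algorithm's output $\hat x$ as one more query, at $\kappa\hat x/(4\ell)$. By Lemma 7 and (11), an algorithm making fewer than $nT/2-1$ queries has $\|\nabla\Phi(\hat x)\|\ge2\epsilon$ with probability at least $1/2$. By averaging, the same holds for some fixed choice of the hidden vectors. Finally, $nT=\Omega(pU)=\Omega(p\kappa^2\epsilon^{-2})$. ∎

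### D.2 Proof of Proposition 4

Take $\omega=\kappa$ and $m=100$, so that $F$ uses the first $101$ coordinates of its argument. Use extra inner variables $z_0,\dots,z_K$, where $K=O(\log\log U)$. With the decomposition of Lemma 4, set
$$\beta_k(x,y)=\frac{2A}M\,2^kF_k(Y),\qquad f(x,y,z)=AF_\infty(Y)-\frac M2\sum_{k=0}^K2^{-k}z_k.$$

The derivative bounds of Lemma 8 hold with $\ell_k=\ell r_k$ and $\gamma_k=C(A/\ell)2^kE_k/r_k$. By (7) and (10),
$$\sum_k\gamma_k\le C\epsilon^{1/3},\qquad\mu_g\sum_k\frac{\gamma_k}{\ell_k}\le C\mu_g\frac A{\ell^2}\le Cc_1.$$
So Lemma 8 again defines an admissible $g$. Moreover,
$$\|\nabla f\|\le\frac M{\sqrt3}+\frac{2A}\ell\le M,\qquad\|\nabla^2f\|\le C\kappa U^{-1/3}\le C\epsilon^{2/3}\le L_f$$
for small $\epsilon_0$. Substituting the inner minimizer gives $\Phi(x)=AF(X)$.

By Lemma 4, one query to the plain model at $Y$ determines every $F_k(Y)$ and $\nabla F_k(Y)$. It therefore determines the answer (2). Treating the output as an extra query and averaging as before, Lemma 7 and (11) show that fewer than $T/2-1$ queries do not suffice. Here $T=\Omega(U)=\Omega(\kappa^3\epsilon^{-2})$. ∎

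### D.3 Proof of Theorem 2

The larger of the bounds in Propositions 3 and 4 is at least half their sum. This proves the lower bound.

If $p\ge\kappa N$, Theorem 1 gives the matching upper bound. If $p<\kappa N$, substituting this inequality into (4) gives $N\le C\sqrt\kappa\log(\kappa/\epsilon)$. For $\epsilon\le c/(\kappa\log^2\kappa)$ with $c$ small enough, it follows that $\epsilon N^2\le M$. Theorem 1 then gives the matching upper bound in this case too. Algorithm 1 is deterministic, so the deterministic and randomized complexities have the same order. ∎
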